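# ON POLYNOMIAL-TIME MINIMIZATION OF A STAR-CONVEX PROBABILITY FUNCTION AT A NEARLY OPTIMAL STATISTICAL RATE, UNDER A TRANSVERSALITY CONDITION

Claude

*Autonomous unpublished manuscript*

**1.** Let $\xi$ be an $s$-dimensional random vector with an unknown density $p(y)$, and let $f:R^n\times R^s\to R^1$ be a known function. The probability function $v(x)=P\{f(x,\xi)<0\}$ is the risk that the decision $x$ fails. To minimize this risk, or to satisfy a probability constraint, one has to find a point where $v$ is small, using only $k$ independent realizations of $\xi$. A good method should need few realizations and little computation.

Minimizing the sample frequency of failure meets the first requirement. Let $d(\varepsilon)$ be the diameter of the set of $\varepsilon$-optimal points. For convex $v$ and regular families of failure sets, the arguments of [1, 2] show that the global minimizer of the frequency is $\varepsilon$-optimal when $k$ is of order $n\,d(\varepsilon)/\varepsilon^2$, up to logarithms. See [3] for probability constraints. However, sample problems of this kind are NP-hard [4].

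Tamm [5] replaced the frequency by the differentiable estimate $k^{-1}\sum_i M(-f(x,\xi_i)/h)$, where $M$ is a smooth distribution function, and studied its local minima. See also [6, 7]. The gradient of this estimate has a random error of order $\sqrt{n/(kh)}$. Balancing it against a bias of order $h$ leads to $k$ of order $n/\varepsilon^3$. Finitely many further derivatives lower the exponent, but not to 2. The polynomial methods for approximately convex functions [8, 9] need accuracy $\varepsilon/n$, which corresponds to $k$ of order $n^3/\varepsilon^2$.

In this paper the two requirements are met together. We allow nonlinear and joint constraints and impose no shape restriction on $p$. We assume that $f$ is piecewise smooth with a bounded number of zeros on each segment, that the surfaces $f=0$ satisfy a moment and transversality condition, and that $v$ is star-convex in a weak sense. Projections onto the feasible set and zeros of $f$ on segments are taken as elementary operations.

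Under these assumptions we construct a polynomial-time method which attains the above rate of the global minimizer, up to logarithms (Theorem 1). In the worst case no estimate does better (Theorem 2). The method has no smoothing constant to be balanced against a bias. It averages the gradient along a long chord, and it finds such a chord by repeatedly doubling the error of its own estimate. In high dimension, a uniform error bound for the estimate would not suffice by itself (Theorem 3).

**2.** Let $X\subset R^n$ be convex and compact. A *chord* is a segment with distinct ends $z,x\in X$. Its points are written $x_t=z+t(x-z)$, $0\le t\le1$. The letter $C$ denotes absolute constants.

A1. $f=\min(f_1,\dots,f_J)$. Each of $f_1,\dots,f_J$ is continuously differentiable and has a nonzero gradient in $y$ at its zeros with $x\in X$. On each fixed chord, with probability one, $f(\cdot,\xi)$ has at most $q\ge1$ zeros, and only one of $f_1,\dots,f_J$ vanishes at each of them.

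For example, $q=2$ suffices when $f$ is concave in $x$. Let $S_x$ be the set of $y$ where $f(x,y)=0$ and only one of $f_1,\dots,f_J$ vanishes. On $S_x$ put $a=f'_x(x,y)$ and $d\mu_x=p\,dS/\|f'_y\|$, and define

$$v'(x)=-\int_{S_x}a\,d\mu_x .$$

This is Raik's formula for the gradient [10]. We use it as a definition and do not require $v'$ to be continuous.

A2. There is $L\ge1$ such that, for all $x\in X$, all unit vectors $u,\theta$ and all $\beta>0$,

$$\int_{S_x}\big(1+\langle a,\theta\rangle^2\big)\,\mathbf 1\{|\langle a,u\rangle|\le\beta\}\,d\mu_x\le L\min(\beta,1).$$

For large $\beta$ this is a moment condition, and it gives $\|v'\|\le L$. For small $\beta$ it expresses transversality: a move of $x$ in any direction displaces all but a small part of $S_x$. Similar conditions are used in learning halfspaces [11].

A2 holds in the presence of Gaussian noise in the coefficients. Let $\xi=(b,\zeta,\omega)$ and

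$$f=b-\varphi(x,\omega)-\varkappa\langle\zeta,x\rangle,\qquad 0<\varkappa\le1,$$

where $\zeta$ is standard Gaussian and independent of $\omega$. Suppose that the conditional density of $b$ given $(\zeta,\omega)$ is at most $p_0$, and that $E\langle\varphi'_x,\theta\rangle^2\le c$ for unit $\theta$. The integral in A2 is then at most $p_0$ times the corresponding expectation. Conditioning on everything except $\langle\zeta,u\rangle$ shows that any $L\ge p_0(5+2c)/\varkappa$ will do. On the other hand, A2 excludes linear constraints in which only the right-hand sides are random, if $n\ge2$.

We shall estimate the mean gradient along a chord,

$$G(z,x)=\int_0^1v'(x_t)\,dt .$$

Fix $0<\tau<1$ and put $r=\|x-z\|$, $a_t=f'_x(x_t,\xi)$ and

$$g(z,x,\xi)=-\sum_{t:\ f(x_t,\xi)=0}\frac{a_t}{\max\big(|\langle a_t,x-z\rangle|,\ \tau r\big)},\qquad \bar g(z,x)=Eg(z,x,\xi).$$

Without the truncation, $g$ is the limit as $h\to0$ of the gradient of $M(-f/h)$ averaged along the chord. The construction is related to conditional Monte Carlo differentiation [12]. Gradients averaged along segments are also used in nonsmooth optimization [13].

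**Lemma 1.** *If* A1 *and* A2 *hold, then $v(x_t)$ is absolutely continuous in $t$, with derivative $\langle v'(x_t),x-z\rangle$ almost everywhere. Moreover, for every unit vector $\theta$,*

$$\|\bar g\|\le L,\qquad \|\bar g-G\|\le L\tau,\qquad E\langle g,\theta\rangle^2\le\frac Vr,\qquad\text{where } V=qL\Big(1+\ln\frac1\tau\Big).\tag{1}$$

Proof. Consider the hypersurface $\{(t,y):y\in S_{x_t}\}$. Apply the area formula to its projection on $y$ and the coarea formula to its projection on $t$ [14]. For every Borel function $\psi\ge0$ this gives the Rice formula

$$E\sum_{t:\ f(x_t,\xi)=0}\psi(t,\xi)=\int_0^1\!\int_{S_{x_t}}\psi(t,y)\,|\langle a,x-z\rangle|\,d\mu_{x_t}\,dt .\tag{2}$$

Taking $\psi=\mathbf 1\{\langle a,x-z\rangle=0\}$, we see that almost surely all the zeros are simple. Almost surely none of them is an end of the chord, since hypersurfaces have Lebesgue measure zero.

At each zero the indicator of $f<0$ jumps by $-\operatorname{sign}\langle a_t,x-z\rangle$. Hence (2) gives $v(x)-v(z)=\langle G(z,x),x-z\rangle$. The same identity on subchords proves the first assertion.

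Put $u=(x-z)/r$. By (2),

$$\bar g=-\int_0^1\!\int a\,\min\big(1,|\langle a,u\rangle|/\tau\big)\,d\mu_{x_t}\,dt,$$

so the first two bounds in (1) follow from A2. The sum defining $g$ has at most $q$ terms. Therefore the Cauchy–Schwarz inequality and (2) give

$$E\langle g,\theta\rangle^2\le\frac qr\int_0^1\!\int\frac{\langle a,\theta\rangle^2\,d\mu_{x_t}\,dt}{\max(|\langle a,u\rangle|,\tau)}\le\frac qr\int_\tau^\infty\frac{L\min(\beta,1)}{\beta^2}\,d\beta=\frac Vr .$$

Here we used $1/\max(c,\tau)=\int_\tau^\infty\mathbf 1\{c\le\beta\}\beta^{-2}d\beta$ and A2. ∎

Thus the length of the chord takes over the role of $h$ in the variance, while the bias can be made negligible at a logarithmic cost.

We need the following result of Hopkins [15, Theorem 1.2]. From $m\ge C\ln(1/\delta')$ independent copies of a random vector in $R^n$ with covariance $\Sigma$, one can compute, in time polynomial in $m$ and $n$, an estimate of its mean whose error is at most

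$$C\Big(\sqrt{\operatorname{tr}\Sigma/m}+\sqrt{\|\Sigma\|\ln(1/\delta')/m}\Big)$$

with probability at least $1-\delta'$. Applying this to $g$ and taking a union bound, we obtain

**Corollary 1.** *Let* A1 *and* A2 *hold, let $\mathcal N\subset X$ be finite, and let $\ell\ge1$ and $\ln(2|\mathcal N|^2/\delta)\le Cn\ell$. From $m\ge C_1n\ell$ realizations one obtains estimates $\hat G(z,x)$, each computable in polynomial time, such that with probability at least $1-\delta/2$*

$$\|\hat G(z,x)-\bar g(z,x)\|\le\frac{\sigma}{\sqrt{\|x-z\|}}\quad\text{for all distinct } z,x\in\mathcal N,\qquad \sigma^2=\frac{C_1Vn\ell}{m}.\tag{3}$$

*Here $C_1$ is any sufficiently large absolute constant.*

**3.** We turn to the minimization of $v$ on $X$. We are given an accuracy $\varepsilon\le1/2$, a failure probability $\delta\le1/2$ and a starting point $\bar x\in X$. We are also given a bound $D\ge1$ on the diameter of $X$, and two points of $X$ at distance at least $1/D$. Two more assumptions are needed.

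A3. There are $x^*\in X$, $\alpha\ge v(x^*)$ and $0<\gamma\le1$ such that every $x\in X$ with $v(x)>\alpha$ satisfies

$$\langle v'(x),x-x^*\rangle\ge\begin{cases}\gamma\,(v(x)-\alpha),& v(x)\le v(\bar x)+\gamma,\\ 0,&\text{otherwise.}\end{cases}$$

A4. $d(\Delta)\le\Lambda\Delta^2$ for all $\Delta\ge\varepsilon$, where $d(\Delta)$ is the diameter of the set $\{x\in X:\ v(x)\le\min(\alpha+\Delta,\ v(\bar x)+\gamma)\}$.

A3 is a weak form of star-convexity, close to the quasar-convexity of [16]. The level $\alpha$ may be the minimal risk or the risk allowed by a probability constraint. The method uses neither $\alpha$ nor $x^*$. A4 always holds with $\Lambda=D/\varepsilon^2$, and we assume that $\Lambda$ is no larger than this.

Put

$$\ell=\ln\frac{nqLD}{\gamma\varepsilon\delta},\qquad \eta_0=\frac{\gamma\varepsilon}{32},\qquad r_0=\frac{\eta_0}{LD},\qquad \tau=\frac{r_0}8,\qquad \rho=\frac{\eta_0^2r_0^2}{12D},\qquad N=\Big\lceil\log_2\frac D{r_0}\Big\rceil .$$

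Then $V\le CqL\ell$ and $N\le C\ell$.

Let $\pi$ be the projection onto $X$. For $x\in X$ let $[x]$ be the projection of a nearest point of the lattice $\bar x+\rho n^{-1/2}Z^n$, so that $\|[x]-x\|\le\rho$. The set $\mathcal N$ of all these rounded points contains $\bar x$ and satisfies the condition of Corollary 1.

Draw a first sample of size

$$m=\big\lceil C_2\,n\ell\,(1+qL\Lambda\ell/\gamma^2)\big\rceil,$$

where $C_2$ is a large absolute constant. It defines $\hat G$, which is evaluated only when needed. From now on we condition on this sample and assume (3).

The state of the method consists of a number $\Delta\in[\varepsilon,1]$ and two points $z_0,z_1\in\mathcal N$. Write $\eta=\gamma\Delta/32$ and $r=\|z_1-z_0\|$. We shall maintain the inequalities

$$v(z_0)\le\min(\alpha+\Delta,\ v(\bar x)),\qquad v(z_1)\le v(z_0)+3\eta,\qquad r\ge r_0 .\tag{4}$$

They imply $r\le d(2\Delta)\le4\Lambda\Delta^2$. Hence, for $C_2$ large enough,

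$$\sigma\sqrt r\le\eta/100.\tag{5}$$

For $x\in\mathcal N$ put $z(x)=z_0$ if $\|x-z_0\|\ge r/2$, and $z(x)=z_1$ otherwise. The chord from $z(x)$ to $x$ has length at least $r/2$. Define

$$H(x)=\hat G(z(x),x),\qquad \hat v(x)=\langle\hat G(z_0,x),x-z_0\rangle,\qquad \hat v(z_0)=0 .$$

By (1), (3) and (5),

$$\|H(x)-\bar g(z(x),x)\|\le\frac{\eta}{70r},\tag{6}$$

$$|\hat v(x)-(v(x)-v(z_0))|\le\eta\quad\text{if }\|x-z_0\|\le4r .\tag{7}$$

Let $w$ be a vector with $\|w\|\le\eta/(3r)$. Put $\lambda=\eta r_0^2/4$ and $T=\lceil D^2/(2\lambda\eta)\rceil$. The *descent with tilt $w$* is the iteration

$$x^1=z_0,\qquad x^{j+1}=\big[\pi\big(x^j-\lambda(H(x^j)+w)\big)\big],\qquad j=1,\dots,T .$$

Before each step two tests are made.

(a) Divide the chord from $z(x^j)$ to $x^j$ into $\lceil D/\rho\rceil$ equal parts and round the division points. If one of them has $\hat v\le-2\eta$, stop and report it as a *better point*.

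(b) If $\|x^j-z_0\|\ge2r$ and $\hat v(x^j)\le2\eta$, stop and report $x^j$ as a *farther point*.

The next lemma shows what happens when neither test succeeds. The mean error of the estimate must then exceed the tilt in one particular direction, although this direction is unknown.

**Lemma 2.** *Let* A1–A4, (3) *and* (4) *hold. A better point has $v\le v(z_0)-\eta$, and a farther point has $v\le v(z_0)+3\eta$. If $v(z_0)>\alpha+\Delta/2$ and the descent is not stopped, then the vector*

$$e=\frac1T\sum_{j=1}^T\big(\bar g(z(x^j),x^j)-H(x^j)\big)$$

*satisfies*

$$\|e\|\le\frac\eta{70r},\qquad \langle e,z_0-x^*\rangle\ge\langle w,z_0-x^*\rangle+\eta .\tag{8}$$

Proof. By (1) and (6), $\|H+w\|\le2/r_0$. Rounding increases the squared distance to any point of $X$ by at most $3\rho D\le\lambda\eta$. Hence, for all $z\in X$,

$$\|x^{j+1}-z\|^2\le\|x^j-z\|^2-2\lambda\big(\langle H(x^j)+w,\ x^j-z\rangle-\eta\big).\tag{9}$$

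We show by induction that $\|x^j-z_0\|\le3r$. A step has length at most $r_0$, so this is clear if the preceding point is closer to $z_0$ than $2r$. Suppose that $2r\le\|x^j-z_0\|\le3r$ and that test (b) fails. Then

$$\langle H(x^j),x^j-z_0\rangle=\hat v(x^j)>2\eta,\qquad |\langle w,x^j-z_0\rangle|\le\eta .$$

By (9) the distance to $z_0$ decreases, which completes the induction. So (7) applies to all tested points, and the first assertion follows.

Now suppose that $v(z_0)>\alpha+\Delta/2$ and that the descent is not stopped. Consider the chord from $z=z(x^j)$ to $x=x^j$. We have $x-x_t=(1-t)(x-z)$, so Lemma 1 and integration by parts give

$$\langle G(z,x),x-x^*\rangle=\int_0^1\Big(\langle v'(x_t),x_t-x^*\rangle+v(x_t)-v(z)\Big)\,dt .\tag{10}$$

Test (a) has failed and $2L\rho\le\eta$. Therefore (7) gives $v(x_t)\ge v(z_0)-4\eta>\alpha$ for all $t$. Also $v(z)\le v(z_0)+3\eta$ by (4).

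If $v(x_t)\le v(\bar x)+\gamma$, then by A3 the integrand in (10) is at least

$$\gamma(\Delta/2-4\eta)-7\eta\ge5\eta .$$

Otherwise it is at least $\gamma-3\eta\ge5\eta$. Since $L\tau D\le\eta/8$, it follows from (1) that

$$\langle\bar g(z(x^j),x^j),\ x^j-x^*\rangle\ge5\eta-\eta/8 .\tag{11}$$

On the other hand, summing (9) with $z=x^*$ yields

$$\frac1T\sum_j\langle H(x^j)+w,\ x^j-x^*\rangle\le2\eta .\tag{12}$$

Average (11) over $j$, subtract (12), and write $x^j-x^*=(x^j-z_0)+(z_0-x^*)$. By (6), the terms with $x^j-z_0$ contribute at most $3\eta/70+\eta$. Consequently $\langle e-w,z_0-x^*\rangle\ge\eta$. The bound on $\|e\|$ follows from (6). ∎

We now measure $e$ on new realizations and take twice the result as the next tilt. By (8), the component of the tilt along $z_0-x^*$ then grows geometrically while its norm stays bounded, apart from sampling noise. Hence a descent must soon be stopped. Correcting a surrogate objective by a linear term is familiar from [17], and rescaling a residual from iterative refinement [18]. Here these devices serve to force the discovery of a better or a farther point.

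Put $\varsigma^2=2V/(mr)$. A *search* starts by drawing a Gaussian vector $w_0$ with mean zero and covariance $100\varsigma^2I$. For $i=0,\dots,N-1$ it proceeds as follows.

1) If $\|w_i\|>\eta/(3r)$, the search is abandoned.

2) The descent with tilt $w_i$ is run. If it reports a point, the search ends and is *successful*.

3) Otherwise $m$ new realizations $\xi_1,\dots,\xi_m$ are drawn, and

$$w_{i+1}=\frac2T\sum_{j=1}^T\Big(\frac1m\sum_{l=1}^m g(z(x^j),x^j,\xi_l)-H(x^j)\Big).$$

**Lemma 3.** *If* A1–A4, (3) *and* (4) *hold and $v(z_0)>\alpha+\Delta/2$, then the search is successful with probability at least $1/5$.*

Proof. Write $w_{i+1}=2(e_i+\nu_i)$, where $e_i$ is the vector of Lemma 2. Put $\nu_i=0$ if step 3 is not reached in round $i$.

The points $x^j$ are determined before the new realizations are drawn. So, conditionally on the past, $\nu_i$ has mean zero. By (1) and Jensen's inequality, its conditional covariance is at most $\varsigma^2I$.

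By (5), $n\varsigma^2r^2\le2\cdot10^{-4}\eta^2/(C_1\ell)$. Recall that $N\le C\ell$. For $C_1$ large enough, Markov's inequality shows that with probability at least $0.98$

$$\|w_0\|\le\frac\eta{3r},\qquad \|\nu_i\|\le\frac{\eta}{7r}\quad\text{for all } i.$$

On this event (8) gives $\|w_i\|\le\eta/(3r)$ for every tilt that is formed. In particular, the search is not abandoned.

Put $u=z_0-x^*\ne0$. We have $\langle w_0,u\rangle\ge5\varsigma\|u\|$ with probability greater than $0.3$. The martingale sum $\sum_i2^{-i}\langle\nu_i,u\rangle$ has variance at most $\frac43\varsigma^2\|u\|^2$. It is therefore less than $-5\varsigma\|u\|$ with probability at most $0.06$. Thus, with probability at least $0.22$, the preceding event occurs together with

$$\langle w_0,u\rangle+\sum_{i<N}2^{-i}\langle\nu_i,u\rangle\ge0 .\tag{13}$$

Suppose that both occur and that no descent reports a point. By (8),

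$$\langle w_{i+1},u\rangle\ge2\big(\langle w_i,u\rangle+\eta+\langle\nu_i,u\rangle\big),\qquad i=0,\dots,N-1 .$$

Together with (13) this gives $\langle w_N,u\rangle\ge2^N\eta\ge\eta D/r_0$. But $\langle w_N,u\rangle\le\eta D/(3r)$, a contradiction. ∎

In the next theorem, an *operation* is one of the following:

- an exact operation or comparison on real numbers;
- the generation of a Gaussian number;
- a projection onto $X$;
- the calculation of the zeros of $f(\cdot,\xi_l)$ on a chord, together with the gradients $f'_x$ at them.

**Theorem 1.** *Let the assumptions* A1–A4 *hold, with $q,L,\gamma,\Lambda$ known. There is a randomized method which uses at most*

$$k=C\,n\,(1+qL\Lambda)\,\gamma^{-3}\ell^5$$

*independent realizations of $\xi$, and returns $\hat x\in X$ with*

$$P\{v(\hat x)\le\alpha+\varepsilon\}\ge1-\delta .$$

*The number of operations is polynomial in $n$, $q$, $L$, $D$, $1/\gamma$, $1/\varepsilon$ and $\ln(1/\delta)$.*

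Proof. To *reset* $z_1$ means to move from $z_0$ by the distance $2r_0$ towards the more distant of the two given points, and to round the result. Then $r_0\le r\le3r_0$. Since $v$ is $L$-Lipschitz, the last two inequalities in (4) hold.

Start with $z_0=\bar x$ and perform one stage for each $\Delta=1,\frac12,\frac14,\dots$ exceeding $\varepsilon$. A stage resets $z_1$ and makes $R=\lceil C_3\ell/\gamma\rceil$ searches. A reported better point replaces $z_0$, after which $z_1$ is reset. A reported farther point replaces $z_1$. The output is the final point $z_0$.

Assume (3), and suppose that a stage begins with $v(z_0)\le\min(\alpha+\Delta,v(\bar x))$. This is true for the first stage. By Lemma 2, (4) holds throughout the stage and $v(z_0)$ never increases.

Suppose that the stage ends with $v(z_0)>\alpha+\Delta/2$. Then fewer than $\Delta/(2\eta)=16/\gamma$ better points were found. Each farther point at least doubles $r$, so at most $N$ of them occur between two resets. Hence at most $(16/\gamma+1)(N+1)$ searches were successful, and this is at most $R/10$ when $C_3$ is large.

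As long as $v(z_0)>\alpha+\Delta/2$, each search is successful with conditional probability at least $1/5$, by Lemma 3. By the Azuma–Hoeffding inequality, the stage therefore ends with $v(z_0)>\alpha+\Delta/2$ with probability at most $e^{-R/50}\le\delta\varepsilon/4$.

There are at most $\log_2(2/\varepsilon)\le2/\varepsilon$ stages, and (3) fails with probability at most $\delta/2$. This proves the guarantee.

The method draws at most $1+RN\log_2(2/\varepsilon)\le C\ell^3/\gamma$ samples of size $m$, which gives the bound on $k$. The numbers $m$, $T$ and $D/\rho$ are polynomial in the stated quantities, and hence so is the number of operations. ∎

**Corollary 2.** *Let* A1 *and* A2 *hold, let $v'$ be continuous on $X$, and let $x^*$ minimize $v$ on $X$. Put $\alpha=v(x^*)$, and assume that the constants below are known.*

1) *If $v$ is convex, an $\varepsilon$-optimal point is found in polynomial time, with probability at least $1-\delta$, from $Cn\big(1+qL\,d(\varepsilon)/\varepsilon^2\big)\ell^5$ realizations.*

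2) *If $1-v$ is logarithmically concave and $v(\bar x)<1$, Theorem 1 applies with $\gamma=(1-v(\bar x))/2$ and $\Lambda=D/\varepsilon^2$.*

3) *Suppose that* A3 *holds and that $v(x)-v(x^*)\ge c\|x-x^*\|^\kappa$ on $X$, where $c>0$ and $\kappa\ge1$. Then, for fixed $q,L,D,\gamma,c,\kappa,\delta$, the method attains $\|\hat x-x^*\|\le O\big((n/k)^{1/(2\kappa-1)}\big)$, up to logarithmic factors.*

Proof. By Lemma 1 and continuity, $v'$ gives the directional derivatives of $v$ in $X$.

In case 1), A3 holds with $\gamma=1$. Contraction towards $x^*$ shows that $d(\Delta)\le(\Delta/\varepsilon)\,d(\varepsilon)$ for $\Delta\ge\varepsilon$, so we may take $\Lambda=d(\varepsilon)/\varepsilon^2$.

In case 2), put $F=1-v$. If $F(x)>0$, then

$$\langle v'(x),x-x^*\rangle\ge F(x)\ln\frac{F(x^*)}{F(x)}\ge F(x)\,(v(x)-v(x^*)).$$

If $F(x)=0$, the left side is nonnegative. It remains to note that $F(x)\ge\gamma$ whenever $v(x)\le v(\bar x)+\gamma$.

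In case 3), $d(\Delta)\le2(\Delta/c)^{1/\kappa}$, so A4 holds with $\Lambda=2c^{-1/\kappa}\varepsilon^{1/\kappa-2}$. Solve the bound of Theorem 1 for $\varepsilon$ and use $\|\hat x-x^*\|\le(\varepsilon/c)^{1/\kappa}$. ∎

By Prékopa's theorem [19], $1-v$ is logarithmically concave whenever $f$ is jointly concave and $p$ is logarithmically concave. For $\kappa=2$, case 3) gives the cube-root rate of [1] without second derivatives of $v$.

**4.** It remains to ask whether fewer realizations could suffice, and whether the searches are needed. The first question is answered by the following theorem. It shows that the dependence on $n\Lambda$ in Theorem 1 is optimal up to logarithms, even with unlimited computation.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge17$ and $10\varepsilon\le d\le c_0$. Let $X$ be the ball of radius $d$ about the origin, $\xi=(b,\zeta)\in R^1\times R^n$ and $f=b-\langle\zeta,x\rangle$. Suppose that an estimate $\hat x\in X$ based on $k$ realizations satisfies $P\{v(\hat x)\le\alpha+\varepsilon\}\ge2/3$ whenever* A1–A4 *hold with $q=\gamma=1$, $L=7$ and $\Lambda=2d/\varepsilon^2$. Then*

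$$k\ge c_0\,nd/\varepsilon^2 .$$

Proof. Put $h=C_4d$, with $c_0$ so small that $h\le1$. Let $b$ be uniform on $[-1,1]$, and let

$$\zeta=Z+\vartheta\,\mathbf 1\{|b|\le h\},$$

where $Z$ is standard Gaussian and independent of $b$, and $\|\vartheta\|\le1$. Denote the law of $\xi$ by $P_\vartheta$.

A1 and A4 are immediate. We have $a=-\zeta$ and $d\mu_x=p(\langle\zeta,x\rangle,\zeta)\,d\zeta$. This measure is dominated by the average of $N(0,I)$ and $N(\vartheta,I)$. The calculation after A2 therefore gives $L=7$.

Put $Y=Z+\vartheta$. The part of $v'(x)$ coming from $|b|>h$ vanishes by symmetry, so

$$2v'(x)=\vartheta-E\big[Y\,\mathbf 1\{|\langle Y,x\rangle|>h\}\big].$$

The last expectation vanishes at $\vartheta=0$. Its Jacobian in $\vartheta$ is $E[YZ^T\mathbf 1\{|\langle Y,x\rangle|>h\}]$. By Hölder's inequality, the norm of this matrix is at most $C\,P\{|Z_1|>C_4-1\}^{1/2}$. Choose $C_4$ so large that

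$$\|v'(x)-\vartheta/2\|\le\|\vartheta\|/100\quad\text{on } X.$$

Now take $\|\vartheta\|=10\varepsilon/d$ and $x^*=-d\vartheta/\|\vartheta\|$. Both $\langle v'(x),x-x^*\rangle$ and $v(x)-v(x^*)$ differ from $\frac12\langle\vartheta,x-x^*\rangle$ by at most $\varepsilon/5$. Hence A3 holds with $\gamma=1$ and $\alpha=v(x^*)+2\varepsilon/5$. Moreover, $v(\hat x)\le\alpha+\varepsilon$ implies

$$\langle\vartheta,\hat x\rangle\le-\|\vartheta\|\,d/2 .\tag{14}$$

Let $\vartheta$ be uniform on its sphere. If the sample is drawn from $P_\vartheta$, then (14) has probability at least $2/3$. If it is drawn from $P_0$, then $\hat x$ is independent of $\vartheta$, and (14) has probability at most $e^{-n/8}$.

The Kullback–Leibler divergence of $P_\vartheta$ from $P_0$ equals $h\|\vartheta\|^2/2=50C_4\varepsilon^2/d$. By the data processing inequality,

$$\frac{50C_4\,k\varepsilon^2}{d}\ge\frac23\cdot\frac n8-\ln2\ge\frac n{24}. \qquad ∎$$

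For the second question, consider a method which knows about its estimates only that they obey a uniform bound of the form (3). The next theorem shows that in high dimension such a method needs $\sigma$ of order $\varepsilon^{3/2}$. Up to logarithms, this corresponds to a sample of size $n/\varepsilon^3$. The theorem concerns general convex functions, and hides a direction in the manner of [20].

**Theorem 3.** *Let $\varepsilon\le1/4$. Suppose that a randomized method minimizes a convex 1-Lipschitz function on the unit ball by querying at most $Q$ chords. For a chord of length $r$ it receives the mean of a subgradient along the chord, with an arbitrary error of norm at most $7\varepsilon^{3/2}/\sqrt r$. Then for some function and some admissible answers it finds an $\varepsilon/2$-optimal point with probability at most $4(Q+1)e^{-n\varepsilon^8/4}$.*

Proof. Put $\phi_0(x)=\max(0,\|x\|-2\varepsilon)$. For a unit vector $\theta$ put

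$$\phi_\theta(x)=\max\Big\{-\varepsilon\langle\theta,x\rangle,\ \ \max_{\|u\|\le1,\ \langle u,\theta\rangle\le\varepsilon}\langle u,x\rangle-2\varepsilon\Big\}.$$

This function is convex and 1-Lipschitz, and $\phi_\theta(\theta)=-\varepsilon$.

Call a plane through the origin *good* if the projection of $\theta$ on it has norm at most $\varepsilon^4$. Near each nonzero point of a good plane the inner maximum equals $\|x\|$.

On such a plane the gradients of $\phi_\theta$ and $\phi_0$ coincide where $\|x\|>2\varepsilon+\varepsilon^5$. They differ by $\varepsilon$ in norm where $\|x\|<2\varepsilon-\varepsilon^5$. On the remaining shell, subgradients differ by at most 2, and a line meets this shell in a set of length at most $6\varepsilon^3$. So for a chord of length $r$ in a good plane the two means differ by at most

$$\varepsilon\min(1,4\varepsilon/r)+2\min(1,6\varepsilon^3/r)\le7\varepsilon^{3/2}/\sqrt r .$$

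Answer each query as for $\phi_0$ whenever this is admissible, and exactly otherwise. Let $\theta$ be uniformly distributed. The run of the method on $\phi_0$ does not depend on $\theta$. Its chords and its output lie in $Q+1$ planes, each of which fails to be good with probability at most $4e^{-n\varepsilon^8/4}$.

If all these planes are good, the run on $\phi_\theta$ is identical. Its output then has $\phi_\theta\ge-\varepsilon^5>-\varepsilon/2$, so it is not $\varepsilon/2$-optimal. ∎

The method of Theorem 1 escapes this bound because the errors $\nu_i$ of its new measurements are conditionally centred.

We have not tried to optimize the degree of the polynomial, which is high, or the dependence on $q$, $L$ and $\gamma$. We do not know whether the transversality part of A2 can be dropped.

## SUMMARY

The probability function $v(x)=P\{f(x,\xi)<0\}$ is minimized on a convex compact set in $R^n$ from realizations of a vector $\xi$ with unknown density. It is assumed that $f$ is piecewise smooth with a bounded number of zeros on each segment, that its zero surfaces satisfy a moment and transversality condition, and that $v$ is weakly star-convex. Given projections onto the set and zeros of $f$ on segments, a polynomial-time method finds an $\varepsilon$-optimal point from a sample of order $n\,(1+\sup_{\Delta\ge\varepsilon}d(\Delta)/\Delta^2)$, up to logarithms and the constants in the assumptions. Here $d(\Delta)$ is the diameter of the set of $\Delta$-optimal points. This sample size is shown to be optimal in the worst case, up to the same factors.
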